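# Nash equilibria with partial monitoring; Hardness with three actions and limits of the Lemke-Howson algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bi-matrix game is easy to solve when one player has a bounded number of actions. We show that this fails with partial monitoring, where players maximize the worst payoff compatible with the law of their signals. Computing an exact Nash equilibrium is polynomial if one player has two actions. It is PPAD-complete if he has three, even when payoffs are fixed in advance and only his random signals vary. With three actions and $d+1$ signals, the problem is polynomial with an exponent $O(d)$, which is optimal if End-of-Line requires exponential time.

We also give lower bounds for Perchet's extension of the Lemke-Howson algorithm, valid for every non-degenerate decomposition into best-reply areas and every dropped label. With two actions it may need exponentially many steps, and with three its output is PSPACE-hard to compute.

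## Introduction

Three lower bounds describe how hard bi-matrix games are. Finding a Nash equilibrium is PPAD-complete [6], the Lemke-Howson algorithm [12] may take exponentially many steps [17], and its output is PSPACE-hard to compute [11]. Each of them requires both players to have many actions. If one player has a bounded number of actions, then some equilibrium has bounded supports, and enumeration finds it in polynomial time.

Perchet [16] carried the Lemke-Howson theory over to games with *partial monitoring*. There, a player only knows the law of the signals generated by his opponent, and he guards against the worst mixed action compatible with it. Perchet proved that finitely many mixed best replies suffice, reduced *semi-standard* games to full monitoring, and extended the algorithm to the general case. He gave no bound on the size of these constructions, and he asked whether the complexity is the same as with full monitoring. For unrestricted games it is (Proposition 2). We show that the two models differ sharply when one player has few actions.

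Our main construction, in Section 4, uses games with three rows and fixed payoffs in $\{0,1\}$. All columns but three are strictly dominated, and the column player has full monitoring. By choosing the signals of the row player, we make his best-reply areas reproduce exactly any Sperner colouring of an exponentially fine honeycomb described by a Boolean circuit. Finding an exact equilibrium of a $3\times n$ game is therefore PPAD-complete. The construction can also trade signals for columns. If End-of-Line requires exponential time, the exponent of any algorithm must grow linearly with the number of signals.

Section 2 shows that these bounds cannot be improved. The problem is polynomial with two rows, and with any fixed number of rows if signals are deterministic or semi-standard. For a fixed number of rows, an exponent linear in the number of signals is also attained. In Section 5 we turn to the algorithm of [16]. Some $2\times n$ games with a unique equilibrium require $2^{\Omega(n)}$ mixed best replies, and all their Lemke-Howson paths have $2^{\Omega(n)}$ steps. In $3\times n$ games, finding the end-point of any one of the paths is PSPACE-hard.

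The closest earlier work is Mehta's proof that bi-matrix games of rank three are PPAD-hard [14]. We borrow her idea of evaluating a piecewise linear circuit by a parametric linear program. In her games, as in the solution-preserving reduction of [9] and the hard robust zero-sum games of [13], both players have many actions. Here the linear program is solved inside the worst-case evaluation of a player who has only three. Other borrowed tools are credited where they appear.

## 1 Best replies under partial monitoring

Player 1 has actions $\mathcal A=\{1,\dots,m\}$ and player 2 has actions $\mathcal B=\{1,\dots,n\}$. Their mixed action sets are $\mathcal X=\Delta(\mathcal A)$ and $\mathcal Y=\Delta(\mathcal B)$. A game $\Gamma$ specifies payoffs $u(a,b)$, $v(a,b)$ and message vectors $H(a,b)$, $M(a,b)$, all extended bilinearly. The data are rational, and $|\Gamma|$ is their bit size.

Following [16], let $\mathbf H(y)=(H(a,y))_{a\in\mathcal A}$. The *fibre* of $y$ is the set of $y'\in\mathcal Y$ with $\mathbf H(y')=\mathbf H(y)$. Player 1 evaluates $x$ by
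$$f(x,y)=\min\{u(x,y');\ y' \text{ in the fibre of } y\},$$
and his set of best replies is $\mathrm{BR}_1(y)=\arg\max_{x\in\mathcal X}f(x,y)$. This set is convex, since $f(\cdot,y)$ is concave. The mappings $\mathbf M$ and $\mathrm{BR}_2$ are defined symmetrically.

**Definition 1.** A pair $(x,y)$ is a *Nash equilibrium* if $x\in \mathrm{BR}_1(y)$ and $y\in \mathrm{BR}_2(x)$.

We write $d$ for the dimension of $\mathbf H(\mathcal Y)$. An affine injection of this polytope into a simplex preserves the fibres. So one may always assume that player 1 receives one of $d+1$ random signals, whose law depends only on the column.

His signals are *deterministic* if each $H(a,b)$ is a vector of the canonical basis $(e_i)$. They are *semi-standard* if $\mathbf H(y)$ reveals exactly the weights that $y$ puts on the cells of a partition of $\mathcal B$. Semi-standard signals have the same fibres as some deterministic ones.

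**Lemma 1.**

*i) One has $x\in \mathrm{BR}_1(y)$ if and only if there are sets $I\supset\operatorname{supp}x$ and $J\subset\mathcal B$, a point $y'$ of the fibre of $y$ supported in $J$, a real $\alpha$ and an affine function $\lambda$ such that*
$$u(a,y')\le\alpha\ \text{ for all } a,\qquad u(x,b)\ge\lambda(\mathbf H(b))\ \text{ for all } b,$$
*with equality for $a\in I$ and for $b\in J$.*

*ii) For rational $y$, one can compute in polynomial time a best reply $\hat x(y)$ whose bit size is bounded by a polynomial in $|\Gamma|$ alone. For fixed $m$ and $d$, some set of $O(n^{\lfloor (m+d)/2\rfloor})$ mixed actions contains a best reply to every $y$.*

*The symmetric statements hold for player 2, whose selected best reply is denoted by $\hat y(x)$.*

**Proof:** By the minimax theorem, $x$ is a best reply if and only if it forms, with some $y'$, a saddle point of $u$ on the product of $\mathcal X$ and the fibre. Point i) lists the optimality conditions of $x$ and of $y'$.

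Let $\lambda$ range over the affine functions on the affine hull of $\mathbf H(\mathcal Y)$, and set
$$\mathcal P=\{(x,\lambda);\ x\in\mathcal X,\ \lambda(\mathbf H(b))\le u(x,b)\text{ for all }b\}.$$
By duality, $f(x,y)=\max\{\lambda(\mathbf H(y));\ (x,\lambda)\in\mathcal P\}$. The polyhedron $\mathcal P$ has dimension $m+d$, has at most $m+n$ facets and contains no line. Take for $\hat x(y)$ the first component of a vertex maximizing $\lambda(\mathbf H(y))$. McMullen's upper bound theorem bounds the number of vertices. $\Box$

Once $I$ and $J$ are fixed, the conditions of i) are linear in $(x,y,y',\alpha,\lambda)$. Thus the graph of $\mathrm{BR}_1$ is a finite union of polytopes, each the projection of a linear system of polynomial size.

**Proposition 2.** *Finding an exact Nash equilibrium of a game with partial monitoring is in PPAD.*

**Proof:** Finding an exact equilibrium of a polymatrix game is in PPAD [7, Section 5]. We build such a game with six players. The first three are:

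- a player choosing $x\in\mathcal X$, with payoff $u(x,y')$;
- a player choosing $y'\in\mathcal Y$, with payoff $-u(x,y')-\Lambda\langle\zeta,\mathbf H(y')\rangle$;
- a player choosing $\zeta\in\operatorname{co}\{\pm e_i\}$, with payoff $\langle\zeta,\mathbf H(y')-\mathbf H(y)\rangle$.

The other three, one of whom chooses $y$, are symmetric. At an equilibrium, every $y''$ in the fibre of $y$ satisfies
$$u(x,y')+\Lambda\|\mathbf H(y')-\mathbf H(y)\|_\infty\le u(x,y'').$$
By Hoffman's bound [19, Theorem 10.5], one such $y''$ satisfies $\|y''-y'\|_1\le\kappa\|\mathbf H(y')-\mathbf H(y)\|_\infty$, where $\kappa=2^{|\Gamma|^{O(1)}}$ does not depend on $y$ or $y'$. Choose $\Lambda>\kappa\max|u|$. Then $y'$ lies in the fibre and minimizes $u(x,\cdot)$ on it. So $(x,y')$ is a saddle point and $x\in \mathrm{BR}_1(y)$. Symmetrically, $y\in \mathrm{BR}_2(x)$. $\Box$

## 2 A warm-up: the tractable cases

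Support enumeration survives if signals are few or deterministic.

**Proposition 3.** *A Nash equilibrium can be found in time $|\Gamma|^{O(m+d)}$. If the signals of player 1 are deterministic or semi-standard, one can be found in time $|\Gamma|^{O(m^2)}$.*

**Proof:** By Lemma 1, equilibria are the solutions of linear systems indexed by two subsets of $\mathcal A$ and by the supports of $y$ and $y'$. It suffices to bound these two supports for some equilibrium.

Apart from its support, $y$ enters the system only through $(\mathbf H(y),v(\cdot,y))$. Likewise, $y'$ enters only through $(\mathbf H(y'),u(\cdot,y'))$. By Carathéodory's theorem, each support can be shrunk to at most $m+d+1$ elements. This proves the first claim.

For the second, we may assume that signals are deterministic. Triangulate the polytope $V=v(\cdot,\mathcal Y)\subset\mathbb R^m$ using only its vertices. This gives a continuous map $\sigma:V\to\mathcal Y$ with $v(\cdot,\sigma(w))=w$, whose values have supports of size at most $m+1$. Kakutani's theorem applies to
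$$(x,w)\mapsto \mathrm{BR}_1(\sigma(w))\times v(\cdot,\mathrm{BR}_2(x)).$$
Whether $y\in \mathrm{BR}_2(x)$ depends only on $v(\cdot,y)$, so a fixed point yields an equilibrium with $y=\sigma(w)$.

Now $\mathbf H(y)$ has at most $m(m+1)$ non-zero coordinates. Messages are non-negative, so $\mathbf H(b)$ vanishes on the other coordinates for every $b\in\operatorname{supp}y'$. Carathéodory's theorem then shrinks this support to at most $(m+1)^2$ elements. $\Box$

With two actions, signals may be arbitrary. We use bisection, as was done for games of rank one in [2].

**Theorem 4.** *If $m=2$, a Nash equilibrium can be found in polynomial time.*

**Proof:** Identify $\mathcal X$ with $[0,1]$. Consider the sets
$$\{t;\ y^0\in \mathrm{BR}_2(t)\}\quad\text{and}\quad\{s;\ x^0\in \mathrm{BR}_1((1-s)y^0+sy^1)\},$$
where $y^0,y^1$ are values of $\hat y$ and $x^0$ is a value of $\hat x$. By Lemma 1 they are finite unions of closed intervals. Their end-points, and the values of $\hat x$, have denominators at most $D=2^{|\Gamma|^{O(1)}}$. Call a rational *short* if its denominator is at most $D$.

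An interval $[t_0,t_1]$ of length less than $D^{-2}$ contains at most one short number, which continued fractions find. Define its *rounding* $t^*$ as this number, or as $t_0$ if there is none. A short number that is at least $t_0$ is at least $t^*$, and one that is at most $t_1$ is at most $t^*$. In particular, each of the sets above contains $t^*$ whenever it contains $t_0$ or $t_1$.

Let $g=\hat x\circ\hat y$. Bisect $[0,1]$, keeping $g(t_0)\ge t_0$ and $g(t_1)\le t_1$, until $t_1-t_0<D^{-2}$. Let $t^*$ be the rounding and $y^i=\hat y(t_i)$. Both $y^0$ and $y^1$ belong to $\mathrm{BR}_2(t^*)$, and hence so does every $y^s=(1-s)y^0+sy^1$. Moreover $\hat x(y^0)\ge t^*\ge\hat x(y^1)$.

Bisect again, keeping $\hat x(y^{s_0})\ge t^*\ge\hat x(y^{s_1})$, and let $s^*$ be the rounding. Both $\hat x(y^{s_0})$ and $\hat x(y^{s_1})$ are best replies to $y^{s^*}$. By convexity so is $t^*$, and $(t^*,y^{s^*})$ is an equilibrium. $\Box$

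## 3 Cyclic games and a reminder on Lemke-Howson paths

From now on $m\in\{2,3\}$, and $a+1$ is taken modulo $m$. All our lower bounds use the following payoffs.

**Definition 2.** A game is *cyclic* if player 2 has full monitoring, $H(a,b)$ does not depend on $a$, and
$$u(a,b)=\mathbf 1\{b\le m\ \text{ or }\ b=m+a\},\qquad v(a,b)=\mathbf 1\{b\le m\ \text{ and }\ b\equiv a+1 \bmod m\}.$$

**Example 1.** For $m=3$, the payoff matrices are
$$u=\left(\begin{array}{ccc|ccc|cc}1&1&1&1&0&0&0&\cdots\\1&1&1&0&1&0&0&\cdots\\1&1&1&0&0&1&0&\cdots\end{array}\right),\qquad v=\left(\begin{array}{ccc|cc}0&1&0&0&\cdots\\0&0&1&0&\cdots\\1&0&0&0&\cdots\end{array}\right).$$

Let $\mathcal Y_0=\Delta(\{1,\dots,m\})$, a face of $\mathcal Y$. The other columns are strictly dominated, and
$$y\in \mathrm{BR}_2(x)\iff y\in\mathcal Y_0\ \text{ and }\ x_a=\max_{a'}x_{a'}\text{ whenever }y_{a+1}>0.\tag{1}$$
Dominated columns are never played, but they enter the worst case of player 1. They can therefore serve as the variables of a linear program.

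**Lemma 5.** *Let $E$, $G$ and $\pi$ be rational matrices of sizes $R'\times R$, $R'\times m$ and $m\times R$, and let $\varepsilon>0$ be rational. Assume that, for every $y\in\mathcal Y_0$, the set $Z(y)=\{z\in\mathbb R_+^R;\ Ez=Gy\}$ is non-empty and its elements satisfy $\pi z\ge0$ and $\varepsilon(\|z\|_1+\|\pi z\|_1)\le1$.*

*Then one can construct in polynomial time a cyclic game with $n=R+2m+1$ and $d\le R'+m$ in which*
$$f(x,y)=\varepsilon\min_{z\in Z(y)}\langle x,\pi z\rangle\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y_0.$$

**Proof:** Write a mixed action of player 2 as $(q,o,z,\iota)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^R\times\mathbb R$. Its payoff vector for player 1 is $\|q\|_1\mathbf 1+o$. Define its message as $(\varepsilon Gq+Ez,\ o-\pi z)$. The message of $y\in\mathcal Y_0$ is then $(\varepsilon Gy,0)$.

If $z\in Z(y)$, then $(0,\varepsilon\pi z,\varepsilon z,\iota)$ is in the fibre of $y$ for a suitable $\iota\ge0$. Its payoff vector is $\varepsilon\pi z$.

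Conversely, let $(q,o,z,\iota)$ be in this fibre. Pick $z^i\in Z(e_i)$ for each $i\le m$. Then $\bar z=z/\varepsilon+\sum_iq_iz^i$ belongs to $Z(y)$, and
$$\varepsilon\pi\bar z=o+\sum_iq_i\,\varepsilon\pi z^i\le o+\|q\|_1\mathbf 1.\qquad\Box$$

Constants are linear functions on $\mathcal Y_0$, so the equations may have constant right-hand sides.

We now recall the algorithm of [16]. Its non-degeneracy assumption requires every label to have a best-reply area with non-empty interior, so dominated columns are not labels. In a cyclic game, the labels of player 2 are thus $\mathcal K=\{1,\dots,m\}$. For player 1, the algorithm may cut best-reply areas into polytopes and duplicate actions. We allow every way of doing so.

**Definition 3.** A *decomposition* is a finite family $(Y_\ell,x_\ell)_{\ell\in\mathcal L}$ such that:

- the $Y_\ell$ are polytopes covering $\mathcal Y_0$, with non-empty and disjoint interiors in $\mathcal Y_0$;
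- $x_\ell\in \mathrm{BR}_1(y)$ for every $y\in Y_\ell$.

A point $\mathbf x\in\Delta(\mathcal L)$ induces the action $x=\sum_\ell\mathbf x[\ell]x_\ell$. Let $X_k$ be the set of those $\mathbf x$ to which column $k$ is a best reply. The decomposition is *non-degenerate* if the $X_k$ have non-empty and disjoint interiors, and no point of $\mathcal Y_0$ or of $\Delta(\mathcal L)$ lies in more areas than the size of its support.

A pair $(\mathbf x,y)$ has label $\ell\in\mathcal L$ if $\mathbf x[\ell]=0$ or $y\in Y_\ell$. It has label $k\in\mathcal K$ if $y_k=0$ or $\mathbf x\in X_k$. Given a non-degenerate decomposition, the algorithm drops one label and leaves an artificial starting point. It then follows a polygonal line in $\Delta(\mathcal L)\times\mathcal Y_0$, called an *LH-path*. We use only three standard properties of this line.

- **(P1)** It starts with $y=e_k$, where $k$ is either the dropped label or, if $\ell\in\mathcal L$ is dropped, the best reply to $x_\ell$.
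- **(P2)** Its points have every label except possibly the dropped one. During one step, $y$ stays in a single $Y_\ell$.
- **(P3)** Its end-point has every label, and therefore induces a Nash equilibrium.

## 4 Universality of best-reply areas and hardness

We first show that best replies can follow the output of a piecewise linear computation. Each step of the computation may be a large table, yet it adds only two to the dimension of the signals.

**Definition 4.** A *network* with $K$ units consists of finite sets $\Theta_1,\dots,\Theta_K\subset\mathbb Q$ and of formulas
$$t_j(y)=c_j(y)+\sum_{i<j}\phi_{ij}(t_i(y)),\qquad F_a(y)=\sum_{i\le K}\psi_{ia}(t_i(y)),$$
for $j\le K$ and $a\le m$. The $c_j$ are rational linear forms. The functions $\phi_{ij}$ and $\psi_{ia}$ are given by rational values on $\Theta_i$ and are interpolated linearly between consecutive points. We require that $t_j(y)$, the *input* of unit $j$, belong to $\operatorname{co}\Theta_j$ for all $y\in\mathcal Y_0$.

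**Lemma 6.** *From a network, one can construct in polynomial time a cyclic game with $d\le2K+m$ in which $\mathrm{BR}_1(y)=\Delta(\arg\max_aF_a(y))$ for all $y\in\mathcal Y_0$.*

**Proof:** After adding a common constant, assume that all $\psi_{ia}$ are non-negative. Let $Q_i$ be the linear interpolation of $\theta\mapsto\theta^2$ on $\Theta_i$. Its slope increases strictly at each inner point of $\Theta_i$. So there is an integer $C\ge1$, of polynomial bit size, such that all $Q_i,\phi_{ij},\psi_{ia}$ are $C$-Lipschitz and all $CQ_i\pm\phi_{ij}$ and $CQ_i\pm\psi_{ia}$ are convex. Define weights
$$W_i=C(1+2C^2)^{K-i},\qquad\text{so that}\qquad W_i=C+2C^2\sum_{j>i}W_j.$$

We apply Lemma 5 with variables $z=(\mu_1,\dots,\mu_K)$. There are $2K$ equations. They say that $\mu_j$ is a probability on $\Theta_j$, and that its mean $\tau_j$ satisfies
$$\tau_j=c_j(y)+\sum_{i<j}\mathbb E_{\mu_i}[\phi_{ij}].$$
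The payoffs are
$$(\pi z)_a=\sum_i\mathbb E_{\mu_i}[\psi_{ia}]+\sum_iW_i\,\mathbb E_{\mu_i}[\theta^2].$$
Since $\|z\|_1=K$, there is a suitable $\varepsilon$ of polynomial bit size.

One solution $z^*$ takes each $\mu_j$ with mean $t_j(y)$ and supported on two consecutive points of $\Theta_j$. It gives
$$(\pi z^*)_a=F_a(y)+\sum_iW_iQ_i(t_i(y)),$$
and the last sum does not depend on $a$. It therefore suffices to show that $\pi z\ge\pi z^*$ for every $z\in Z(y)$.

Set
$$\delta_i=\mathbb E_{\mu_i}[\theta^2]-Q_i(\tau_i)\ge0,\qquad\omega_i=|\tau_i-t_i(y)|,\qquad s_i=\delta_i+\omega_i.$$
Let $\phi$ be any of the $\phi_{ij}$ or $\psi_{ia}$. Jensen's inequality for $CQ_i\pm\phi$ gives $|\mathbb E_{\mu_i}[\phi]-\phi(\tau_i)|\le C\delta_i$. Hence
$$|\mathbb E_{\mu_i}[\phi]-\phi(t_i(y))|\le Cs_i,\qquad\text{and so}\qquad\omega_j\le C\sum_{i<j}s_i.$$
It follows that
$$\mathbb E_{\mu_j}[\theta^2]-Q_j(t_j(y))\ge\delta_j-C\omega_j=s_j-(1+C)\omega_j\ge s_j-2C^2\sum_{i<j}s_i.$$
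Summing these bounds gives
$$(\pi z-\pi z^*)_a\ge\sum_is_i\Big(W_i-2C^2\sum_{j>i}W_j-C\Big)=0.\qquad\Box$$

Let $G_N=\{p\in\mathbb N^m;\ \sum_ip_i=N\}$. A *Sperner colouring* is a map $\chi:G_N\to\{1,\dots,m\}$ such that $p_{\chi(p)}>0$ for all $p$. The points $p/N$ cut $\mathcal Y_0$ into *small simplices*, which are segments if $m=2$ and equilateral triangles if $m=3$. Define
$$h_p(y)=\max\{0,\ 1-\|Ny-p\|_\infty\}.$$
On a small simplex, the functions $h_p$ of its vertices are the barycentric coordinates, and the others vanish. Indeed, its vertices have the form $q\pm e_i$ with a common sign. Its points are given by $Ny=q\pm\alpha$ with $\alpha$ a probability vector, and $\|\alpha-e_i\|_\infty=1-\alpha_i$.

The *cell* $Y_p$ is the set of $y\in\mathcal Y_0$ at which $h_p$ is the largest of these functions. It is an interval if $m=2$, and a regular hexagon intersected with $\mathcal Y_0$ if $m=3$. Let $\mathrm{Col}(y)=\{\chi(p);\ y\in Y_p\}$. Since $h_p>0$ on $Y_p$, the Sperner condition gives
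$$\mathrm{Col}(y)\subset\operatorname{supp}y.\tag{2}$$

Boolean circuits below have fan-in two, their size counts inputs and gates, and integers are written in binary. Our main construction is the following.

**Theorem 7.** *Let $m\in\{2,3\}$, let $\chi$ be a Sperner colouring computed by a circuit of size $T$, and let $1\le w\le T$ be an integer. In time $2^{O(w)}T^{O(1)}$ one can construct a cyclic game with $d=O(T/w)$ such that:*

*i) $\mathrm{BR}_1(y)=\Delta(\mathrm{Col}(y))$ for every $y\in\mathcal Y_0$;*

*ii) $(x,y)$ is a Nash equilibrium if and only if $x$ is uniform and $y$ is the barycentre of a fully coloured small simplex;*

*iii) $(Y_p,\chi(p))_{p\in G_N}$ is a non-degenerate decomposition.*

**Proof:** For i), by Lemma 6, it suffices to compute
$$F_a(y)=\max\{h_p(y);\ \chi(p)=a\}$$
by a network with $O(T/w)$ units, each with $O(4^w)$ points.

Call a function *available* if it is a sum of interpolated functions of the inputs of the units already built. Linear combinations of available functions are available. The minimum or maximum of two available functions with values in $[0,1]$ costs one unit, whose input is their difference and whose set is $\{-1,0,1\}$.

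A continuous network cannot read the digits of $Ny$ correctly everywhere. As in [21], we split the grid into residue classes, so that errors occur only where the relevant $h_p$ vanish. Fix $\rho\in\{-1,0,1\}^m$ with $\sum_i\rho_i\equiv N \bmod 3$. Let $r\le T$ be such that $N<2^r$, and set
$$\xi_i=\frac{Ny_i-\rho_i}{3}+\frac12\in[0,2^r].$$

*Step 1: digits.* For $\xi\in[0,2^r]$, let $\sigma_j(\xi)=\operatorname{dist}(\xi,2^{j+1}\mathbb Z)\in[0,2^j]$. Then $\sigma_r(\xi)=\xi$, and $\sigma_k\circ\sigma_j=\sigma_k$ for $k\le j$. For $0\le j<r$, let $\gamma_j(\xi)$ be the truncation to $[0,1]$ of
$$\tfrac12+3\big(\sigma_{j+1}(\xi)-2^j\big).$$

Suppose that $\xi\in[\nu+\frac16,\nu+\frac56]$ for an integer $\nu$. Then $\sigma_{j+1}(\xi)$ is at distance at least $\frac16$ from $2^j$. It exceeds $2^j$ exactly when $\xi \bmod 2^{j+2}$ lies in $(2^j,3\cdot2^j)$. So $\gamma_j(\xi)$ is the sum modulo 2 of the bits $j$ and $j+1$ of $\nu$, and $O(r)$ gates recover $\nu$ from these values.

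Let $j'=\max\{j-w,0\}$. A single unit with input $\sigma_j(\xi)$ makes $\sigma_k(\xi)$ and $\gamma_k(\xi)$ available for all $j'\le k<j$. Its set consists of the $O(2^w)$ points of $[0,2^j]$ at distance $0$ or $\frac16$ from a multiple of $2^{j'}$. Thus $\lceil r/w\rceil$ units per coordinate provide $\sigma_0(\xi_i)$ and all the $\gamma_j(\xi_i)$.

*Step 2: the functions $h_p$.* We have $3|\sigma_0(\xi_i)-\frac12|=\operatorname{dist}(Ny_i,\rho_i+3\mathbb Z)$. So a bounded number of further units provides
$$h^\rho(y)=\min_i\max\{0,\ 1-\operatorname{dist}(Ny_i,\rho_i+3\mathbb Z)\}.$$
If $h^\rho(y)>0$, a unique integer vector $p\equiv\rho \bmod 3$ satisfies $\|Ny-p\|_\infty<1$. It is non-negative, and $\sum_ip_i-N$ is a multiple of 3 of absolute value less than 3. So $p\in G_N$ and $h^\rho(y)=h_p(y)$. Writing $p_i=3\nu_i+\rho_i$, we also have $\xi_i\in[\nu_i+\frac16,\nu_i+\frac56]$, so Step 1 reads each $\nu_i$ correctly. Conversely, every $p\in G_N$ with $h_p(y)>0$ arises in this way from its own residue class.

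*Step 3: the circuit.* A circuit of size $O(T)$ maps the correct values of the $\gamma_j(\xi_i)$ to $p$, and then to the bits $\mathbf 1\{\chi(p)=a\}$. List its gates in topological order and cut the list into $O(T/w)$ blocks of at most $w$ gates.

A block reads at most $2w$ earlier wires, with values $\beta_0,\beta_1,\ldots\in[0,1]$. Give it one unit, with input $\sum_k2^k\beta_k$ and set $\{0,\dots,4^w-1\}$. For each gate of the block, tabulate its Boolean value at these integers and interpolate. All wires stay in $[0,1]$, and they are correct when the inputs of the circuit are Boolean. We obtain available functions $\beta_a^\rho$ with values in $[0,1]$, equal to $\mathbf 1\{\chi(p)=a\}$ whenever $h^\rho(y)>0$. Consequently, on the whole of $\mathcal Y_0$,
$$F_a=\max_\rho\min\{h^\rho,\beta_a^\rho\}.$$
There are at most nine values of $\rho$, and all numbers have $T^{O(1)}$ bits. This proves i).

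For ii), let $(x,y)$ be an equilibrium. If $y_{a+1}>0$, then $x_a>0$ by (1). So $a\in\mathrm{Col}(y)$, and $y_a>0$ by (2). Thus $y$ has full support in $\mathcal Y_0$, $x$ is uniform, and $\mathrm{Col}(y)$ contains all colours. The only points lying in $m$ cells are the barycentres of small simplices. The converse follows from i) and (1).

For iii), a point of $\mathcal Y_0$ with support of size $s$ lies in at most $s$ cells. A point $\mathbf x$ with support of size $s$ induces an action with support of size at most $s$, which has at most $s$ pure best replies by (1). Every colour occurs, so the $X_k$ have non-empty and disjoint interiors. $\Box$

We recall the problem that defines PPAD. An instance of *End-of-Line* is a pair of circuits $S,P$, of total size $T$, from $\{0,\dots,V-1\}$ to itself, where $V$ is a power of two. There is an arc $i\to j$ when $i\ne j$, $S(i)=j$ and $P(j)=i$. Vertex 0 has an outgoing arc and no incoming one. A solution is another vertex lying on exactly one arc.

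The next reduction is due to Chen and Deng [5]. We need it to have linear size, so we include a proof. It places vertices on the diagonal, as in [8].

**Lemma 8.** *From an End-of-Line instance of size $T$, one can construct in polynomial time a circuit of size $O(T)$ computing a Sperner colouring with $m=3$. Every fully coloured small triangle yields a solution in polynomial time.*

**Proof:** Define a flow on the grid $\mathbb Z^2$. For each arc $i\to j$, send one unit horizontally from $(i,i)$ to $(j,i)$, then vertically to $(j,j)$. Also send one unit along the negative horizontal axis into $(0,0)$. No edge is used twice. The flow is conserved except at the nodes $(i,i)$ where $i$ is a solution.

Associate with node $(i,j)$ the square $[8i,8i+8]\times[8j,8j+8]$, so that each grid edge corresponds to the side shared by two squares. Define a function $\varphi$ with values in $\mathbb R/\mathbb Z$ as follows.

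- On a side crossed by no flow, $\varphi=0$.
- On any other side, $\varphi$ increases linearly from 0 to 1, from the right of the flow to its left.
- If the flow is conserved at a node, the total increase around its square is zero. So $\varphi$ lifts to a real function on the boundary of the square, which we extend bilinearly.
- Inside the remaining squares, $\varphi=0$.

Take $N=16V+32$ and identify $p\in G_N$ with $(X,Y)=(p_1-8,p_2-8)$. Colour it 1, 3 or 2 according as $\varphi(X,Y)$ lies in $[0,\frac13)$, $[\frac13,\frac23)$ or $[\frac23,1)$. Then recolour the side $X=-8$, with 3 for $Y\le5$ and with 2 for $Y\ge6$. Since $\varphi$ vanishes on the two other sides, this is a Sperner colouring. The colour of a point is obtained from a bounded number of comparisons, additions and calls to $S$ and $P$, so the circuit has size $O(T)$.

On the line $X=-7$, colour 3 occurs exactly at $Y=3,4,5$ and colour 2 exactly at $Y=6,7$. A small triangle that touches the recoloured side and has both these colours lies in $5\le Y\le6$, so it misses colour 1.

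Any other small triangle keeps its original colours and lies in a single square. If the flow is conserved there, the lift of $\varphi$ has partial derivatives bounded by $\frac18$. It varies by at most $\frac14$ on the triangle, which therefore has at most two colours. So every fully coloured triangle lies in the square of a solution. $\Box$

**Theorem 9.**

*i) Finding an exact Nash equilibrium of a game with partial monitoring and $m=3$ is PPAD-complete, even for cyclic games.*

*ii) There is a constant $c$ with the following property. Suppose that, for some $D\ge c$ and $\alpha\ge1$, an equilibrium of every cyclic game with $m=3$ and $d\le D$ can be found in time $O(|\Gamma|^\alpha)$. Then End-of-Line can be solved in time $2^{c\alpha T/D}T^{O(\alpha)}$.*

**Proof:** Membership is Proposition 2. Combine Lemma 8 and Theorem 7. For every $1\le w\le T$, they give in time $2^{O(w)}T^{O(1)}$ a cyclic game with $d\le c_0T/w$, where $c_0$ is an absolute constant. Each of its equilibria yields a solution of End-of-Line. Take $w=1$ for i), and $w=\lceil c_0T/D\rceil$ for ii). $\Box$

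Assume that, for some $\delta>0$, End-of-Line cannot be solved in time $O(2^{\delta T})$. Then $\alpha\ge\delta D/c$, so the exponent $O(d)$ of Proposition 3 is optimal for $m=3$. This assumption is the exponential time hypothesis for PPAD of [4], taken without polylogarithmic loss in the exponent.

## 5 Hard examples for the Lemke-Howson algorithm

We first return to two actions. In the semi-standard case, $f(\cdot,y)$ is a combination of the lower envelopes of the payoffs in each cell of the partition. These have at most $n-1$ breakpoints in total, so $n+1$ best replies suffice. In general, exponentially many are needed.

The source of this growth is that parametric linear programs can have many breakpoints [15, 3]. We use a version of the sawtooth expansion of the square function from [20].

**Theorem 10.** *Let $r\ge1$, and let $s\ge2$ be even. There is a cyclic game with $m=2$, $n=r(s+1)+6$ and $d\le2r+2$ such that:*

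*i) it has a unique Nash equilibrium and admits a non-degenerate decomposition;*

*ii) every set containing a best reply to each $y\in\mathcal Y_0$ has at least $s^r$ elements;*

*iii) for every non-degenerate decomposition and every dropped label, the LH-path has at least $s^r/2$ steps.*

**Proof:** Let $Q_j$ interpolate $t\mapsto t^2$ linearly between the multiples of $s^{-j}$ in $[0,1]$, so that $Q_0(t)=t$. For a probability $\mu$ on $\{0,\dots,s\}$, let $p(\mu)$ be its mass on odd integers. We claim that, for $j\ge1$,
$$s^2Q_j(t)=\min\big\{\mathbb E_\mu[\theta^2]+Q_{j-1}(p(\mu))-p(\mu);\ \ \mathbb E_\mu[\theta]=st\big\}.\tag{3}$$

Let $\mu^*$ have mean $st$ and be supported on two consecutive integers, and let $p^*=p(\mu^*)=\operatorname{dist}(st,2\mathbb Z)$. The objective at $\mu^*$ is affine in $t$ between consecutive multiples of $s^{-j}$. Since $\mu^*$ has variance $p^*(1-p^*)$, the objective equals $s^2t^2+Q_{j-1}(p^*)-(p^*)^2$, which is $s^2t^2$ at these multiples. So it equals $s^2Q_j(t)$ everywhere.

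Now let $\mu$ have the same mean. Both sequences $\theta^2\pm\mathbf 1\{\theta\text{ odd}\}$ are convex, so Jensen's inequality for their interpolations gives
$$\mathbb E_\mu[\theta^2]-\mathbb E_{\mu^*}[\theta^2]\ge|p(\mu)-p^*|.$$
As $p\mapsto Q_{j-1}(p)-p$ is 1-Lipschitz, $\mu^*$ is optimal. This proves (3).

Let $N=s^r$. We apply Lemma 5 with variables $z=(\mu_1,\dots,\mu_r,\eta)$, writing $t_0=\mathbb E_{\mu_1}[\theta]/s$ and $t_j=p(\mu_j)$. There are $2r$ equations. They say that each $\mu_j$ is a probability on $\{0,\dots,s\}$, and that
$$\mathbb E_{\mu_j}[\theta]=st_{j-1}\quad(2\le j\le r),\qquad\eta=\frac{y_1+(2N-1)y_2}{2N}.$$
Set
$$c(z)=\sum_{j=1}^rs^{-2j}\big(\mathbb E_{\mu_j}[\theta^2]-t_j\big)+s^{-2r}t_r,\qquad\pi z=\big(c(z)+2,\ \ c(z)+2+2\eta-2t_0\big).$$
The constant 2 is twice the mass of $\mu_1$, so $\pi$ is linear. By (3) and induction, the minimum of $c(z)$ for a given $t_0\in[0,1]$ is $Q_r(t_0)$. In particular $\pi z\ge0$. For $x=(1-\xi,\xi)$ we obtain
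$$f(x,y)/\varepsilon=2+2\xi\eta+\min_{i\in\{0,\dots,N\}}\Big(\frac{i^2}{N^2}-\frac{2i\xi}{N}\Big).$$

This function is concave in $\xi$, with slope $2(\eta-i/N)$ where $|\xi-i/N|<1/(2N)$. As $y$ runs through $\mathcal Y_0$, the number $\eta$ runs through $[\frac1{2N},1-\frac1{2N}]$. For $1\le i\le N$, the action $\xi_i=(2i-1)/(2N)$ is therefore a best reply exactly on the interval
$$Y_i=\{y\in\mathcal Y_0;\ (i-1)/N\le\eta\le i/N\},$$
and it is the only best reply in its interior. This proves ii). Since $N$ is even, no $\xi_i$ equals $\frac12$, and the decomposition $(Y_i,\xi_i)$ is non-degenerate.

By (1), no equilibrium has $y$ at an end of $\mathcal Y_0$, because $\xi_1<\frac12<\xi_N$. So an equilibrium has $\xi=\frac12$, which is a best reply exactly when $\eta=\frac12$. Thus $x=y=(\frac12,\frac12)$ is the unique equilibrium, proving i).

Finally, each area of any decomposition meets the interior of some $Y_i$. It then carries the action $\xi_i$, so it is contained in $Y_i$. By (P1) and (P3), $y$ travels from an end of $\mathcal Y_0$ to its midpoint, across $N/2$ of these intervals. By (P2), this takes at least $N/2$ steps. $\Box$

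**Remark 1.** For $s=4$, all LH-paths have at least $\frac12\,4^{(n-6)/5}$ steps, although Theorem 4 solves the game in polynomial time. For fixed $r$, the example needs $\Omega(n^r)$ best replies, while $O(n^{r+2})$ suffice in every game with $m=2$ and $d\le2r+2$, by Lemma 1. So the worst-case size of the finite best-reply set of [16] has exponent $d/2+O(1)$ when $m=2$.

Describing the whole set of equilibria is also hard with two actions.

**Example 2.** Take a Boolean formula on $r$ variables, and read its assignments as integers $\nu<2^r$. Let $N=2^{r+1}+1$. Colour $(N-j,j)$ with 2 if $j=N$ or if $j=2\nu+1$ for a satisfying $\nu$, and with 1 otherwise. If the formula has $A$ satisfying assignments, the game of Theorem 7 has exactly $2A+1$ equilibria. So for $m=2$, counting equilibria is #P-hard and deciding uniqueness is coNP-hard.

With three actions, LH-paths can be made to decide the winner of a game of Hex. The board is $\{1,\dots,D\}^2$, and two positions are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Each position has colour 1 or 2. Colour 1 wins if it connects $i=1$ to $i=D$, and colour 2 wins if it connects $j=1$ to $j=D$. Exactly one colour wins.

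Adler, Daskalakis and Demaine [1], building on [10], proved that deciding the winner is PSPACE-complete when the board is exponentially large and coloured by a circuit. We combine this with the known relation between LH-paths and Sperner's lemma, see [18].

**Theorem 11.** *From a Hex board coloured by a circuit, one can construct in polynomial time a cyclic game with $m=3$ that admits a non-degenerate decomposition. For every non-degenerate decomposition and every dropped label, the winner can be read in polynomial time from the equilibrium induced by the end-point of the LH-path. Hence computing any of these equilibria is PSPACE-hard.*

**Proof:** We place one copy of the board against each side of the triangle. Let $N=20D+1$. For $a\in\{1,2,3\}$, *frame* $a$ consists of the points $p\in G_N$ with
$$p_{a+1}=\tfrac{N+1}2-i,\qquad p_{a+2}=\tfrac{N+1}2-j,\qquad p_a=i+j-1,$$
where $0\le i,j\le D+1$ and $(i,j)\ne(0,0)$. In frame $a$, the coordinate $p_a$ is strictly the smallest, so the frames are disjoint. Colour frame $a$ as follows, modulo 3.

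- A position of the board with Hex colour $c$ gets $a+c$.
- Points with $i\in\{0,D+1\}$ and $1\le j\le D$ get $a+1$.
- Points with $j\in\{0,D+1\}$ and $1\le i\le D$ get $a+2$.
- The three corners $(0,D+1)$, $(D+1,0)$ and $(D+1,D+1)$ get $a$.

Outside the frames, use the index of a largest coordinate. This is a Sperner colouring computed by a circuit of polynomial size. Each side of $\mathcal Y_0$ changes colour only at its midpoint. Apply Theorem 7 with $w=1$.

Fix any non-degenerate decomposition. Each of its areas meets the interior of a cell, so every $x_\ell$ is pure. Define $a$ by $x_\ell=a$ if a label $\ell\in\mathcal L$ is dropped, and by $k=a+1$ if a label $k\in\mathcal K$ is dropped. The three cases are treated identically, so assume that $a=3$. By (P1), the path starts at $y=e_1$.

Consider a point of the path and $c\in\{1,2\}$ with $y_{c+1}>0$. Label $c+1$ is present, so column $c+1$ is a best reply, and $x_c>0$. Thus some $\ell'$ with $x_{\ell'}=c$ has positive weight. Label $\ell'$ is also present, so $y\in Y_{\ell'}$ and $c\in\mathrm{Col}(y)$. We have shown that, along the path,
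$$y_2>0\ \Rightarrow\ 1\in\mathrm{Col}(y),\qquad y_3>0\ \Rightarrow\ 2\in\mathrm{Col}(y).$$
By (2), $2\in\mathrm{Col}(y)$ implies $y_2>0$. So $y$ stays in the set
$$W=\big[e_1,\tfrac{e_1+e_2}2\big]\ \cup\ \{y;\ \{1,2\}\subset\mathrm{Col}(y)\}.$$

Call a side of a small triangle a *door* if its ends have colours 1 and 2. Within a small triangle, the second part of $W$ consists of the segments joining the barycentre to the midpoints of the doors. A fully coloured triangle has one door, and any other has zero or two. So the component of $e_1$ in $W$ is an arc. It runs along half a side, enters frame 3 through the door $\{(0,1),(1,0)\}$, and crosses doors until it stops in a fully coloured triangle. It meets no other such triangle, so by (P3) and Theorem 7 ii) the LH-path ends there.

The boundary of frame 3 has no other door. Hence the final triangle lies in the frame, and its vertex of colour 3 is one of the three corners. The colour-1 ends of the successive doors form a connected chain starting at $(0,1)$. The colour-2 ends form one starting at $(1,0)$.

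If the final corner has $i=D+1$, the first chain goes from $i=0$ to $i\ge D$. All its points with $1\le i\le D$ lie on the board, so colour 1 wins. Otherwise the corner has $j=D+1$, and the second chain shows in the same way that colour 2 wins. The end-point identifies the frame and the corner, and therefore the winner. $\Box$

## Some open questions

Our lower bounds concern exact equilibria. The factor $\varepsilon$ used in Lemma 6 can be exponentially small, so they give no hardness for equilibria with inverse-polynomial error. Cyclic games also have many tied payoffs, although they admit non-degenerate decompositions. We do not know the expected length of LH-paths when $m$ is fixed and payoffs and messages are randomly perturbed.

Randomness of the signals is essential in Theorem 9, by Proposition 3. For deterministic signals, it remains to find the best exponent as a function of $m$, and to decide whether it exceeds the one for full monitoring.
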